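# On Coordinate-Wise Optimality Over Sparse Symmetric Sets: A Short Proof of the Hierarchy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a smooth function over the sparse vectors of a symmetric convex set. Beck and Hallak ordered the optimality conditions of this problem in a hierarchy. Their main theorem states that a basic feasible point which is not improved by one prescribed exchange of coordinates is $L$-stationary, for every $L$ no smaller than the block Lipschitz constant. Its proof rests on a theory of sparse projections. We give a direct proof, which pairs the indices on which two supports disagree and applies the inequality $2ab\le a^2+b^2$ to each pair. The argument uses neither sparse projections nor sorting, and it covers both symmetry types and all support sizes at once. The rest of the hierarchy and the characterization of $L$-stationarity then follow in a few lines.

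## 1 Introduction

### 1.1 Problem Formulation

Let $n\ge2$ and $s\in\{1,\dots,n\}$, and let $C_s$ be the set of vectors in $\mathbb R^n$ having no more than $s$ nonzero components. This paper concerns the problem

$$(P)\qquad \min\{f(\mathbf x):\ \mathbf x\in C_s\cap B\}.$$

Two assumptions are in force throughout.

**[A]** $f:\mathbb R^n\to\mathbb R$ is continuously differentiable.

**[B]** $B$ is closed, convex and invariant under permutations of the coordinates. Moreover, $B$ is either contained in $\mathbb R^n_+$ (*nonnegative type-1*) or invariant under sign changes of individual coordinates (*type-2*).

Where indicated, we also assume:

**[A+]** $\nabla f$ is Lipschitz continuous.

Our goal is a short proof of the main theorem of Beck and Hallak [2, Theorem 6.1]: *under [A+], every simple-CW point of (P) is $L$-stationary for all $L\ge L_2(f)$.* The terms are defined in Section 2. The theorem says that, at a basic feasible point, one or two function comparisons certify that the point minimizes a quadratic model over the entire nonconvex feasible set.

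### 1.2 Literature Review

For $B=\mathbb R^n$, Beck and Eldar [1] showed that coordinate-wise minima are $L_2(f)$-stationary. Symmetric sets were treated in [2], whose optimality conditions have since been used by Lu [5], by Mousavi et al. [6] and by Kimiaei, Shabani and Breuss [4].

Apart from the descent lemma, the proof in [2] depends on fourteen auxiliary results, which fall into three groups:

1. Order and sign properties of projections, leading to the support of a sparse projection (Lemmas 3.1–3.3, Corollary 3.1, Theorems 3.1 and 4.2–4.4).
2. The identification of a basic feasible point with such a projection, with a separate analysis when $\|\mathbf x\|_0<s$ (Lemmas 4.1 and 5.4, Theorems 5.4 and 5.5).
3. The signs and the ordering of the components of $L\mathbf x-\nabla f(\mathbf x)$ (Lemmas 5.1 and 6.2).

The first group admits shorter treatments. Thom and Palm [7] had already proved order and sign preservation by elementary swaps, and Eberhard and Roshchina [3] derived projection results from the theory of reflection groups. A brief rearrangement proof of the reduction to candidate supports appears in [6, Remark 3.1]. The simplest route to the theorem that we know of combines these arguments with the remainder of [2], and so it retains the second and third groups.

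Our proof verifies the inequality defining $L$-stationarity directly. The first two groups are replaced by a single chain of inequalities, (3.4) below, and the third by one transposition.

Several ingredients are borrowed. The definitions, the symmetry function $p$, and the substitution of a swapped vector into the basic feasibility inequality are from [2]. The use of the descent lemma along the tested exchange is from [1, 2]. Moving entries to more favorable positions is the classical idea behind the rearrangement inequality. The statement of Lemma 3.1 is equivalent to the sufficiency half of [2, Theorem 5.4]. Our contribution is its proof by pairing, together with a form of its hypothesis that can be checked without analyzing the signs of the gradient.

### 1.3 Paper Layout

Section 2 recalls the optimality conditions and writes them as inequalities. Section 3 contains the entire proof. Section 4 derives the rest of the hierarchy and some related results of [2]. The only outside result we use is the variational characterization of the projection onto a convex set.

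### 1.4 Notation

We write $I_1(\mathbf x)=\{\ell:x_\ell\ne0\}$, $I_0(\mathbf x)=\{\ell:x_\ell=0\}$ and $\|\mathbf x\|_0=|I_1(\mathbf x)|$. The absolute value $|\mathbf x|$ and the product $\mathbf x\circ\mathbf y$ are componentwise, and $\mathbf e_\ell$ is the $\ell$-th unit vector. The norm $\|\cdot\|$ is Euclidean, and $P_K(\mathbf w)$ is the set of points of $K$ nearest to $\mathbf w$. For an index set $S$, the subvector of $\mathbf x$ indexed by $S$ is $\mathbf x_S$, and $B_S=\{\mathbf z_S:\mathbf z\in B,\ I_1(\mathbf z)\subseteq S\}$.

The *symmetry function* is $p(t)=t$ in the nonnegative type-1 case and $p(t)=|t|$ in the type-2 case. It acts on vectors componentwise, so $p(\mathbf y)=|\mathbf y|$ for every $\mathbf y\in B$. When a point $\mathbf x$ is under discussion, we abbreviate

$$\mathbf g=-\nabla f(\mathbf x),\qquad \mathbf q=p(\mathbf g).$$

## 2 Mathematical Preliminaries

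### 2.1 Stationarity-Based Conditions

**Definition 2.1 (basic feasibility).** A point $\mathbf x\in C_s\cap B$ is *basic feasible* (BF) if, for every $S\supseteq I_1(\mathbf x)$ with $|S|=s$, there is an $L>0$ such that $\mathbf x_S=P_{B_S}(\mathbf x_S+\mathbf g_S/L)$.

A point $\mathbf v$ of a closed convex set $K$ is the projection of $\mathbf w$ if and only if $(\mathbf w-\mathbf v)^T(\mathbf z-\mathbf v)\le0$ for all $\mathbf z\in K$. Basic feasibility therefore means that

$$\mathbf g^T\mathbf z\le\mathbf g^T\mathbf x\qquad\text{for all }\mathbf z\in B\text{ with }|I_1(\mathbf x)\cup I_1(\mathbf z)|\le s.\tag{2.1}$$

**Definition 2.2 ($L$-stationarity).** Given $L>0$, a point $\mathbf x\in C_s\cap B$ is *$L$-stationary* if $\mathbf x\in P_{C_s\cap B}(\mathbf x+\mathbf g/L)$.

After expanding $\|\mathbf y-\mathbf x-\mathbf g/L\|^2\ge\|\mathbf g/L\|^2$, this condition reads

$$\mathbf g^T(\mathbf y-\mathbf x)\le\frac L2\|\mathbf y-\mathbf x\|^2\qquad\text{for all }\mathbf y\in C_s\cap B.\tag{2.2}$$

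### 2.2 Simple Coordinate-Wise Optimality

**Definition 2.3 (simple-CW point).** Let $\mathbf x$ be a BF point. Among the indices minimizing $|x_\ell|$ over $I_1(\mathbf x)$, let $i$ be one with the smallest $q_\ell$. Let $j$ maximize $q_\ell$ over $I_0(\mathbf x)$. The point $\mathbf x$ is *simple-CW* if

$$f(\mathbf x)\le f(\mathbf x-x_i\mathbf e_i+\delta x_i\mathbf e_j)\tag{2.3}$$

holds for $\delta=1$ in the nonnegative type-1 case, and for both $\delta=\pm1$ in the type-2 case.

Remaining ties may be broken by any rule. If $I_1(\mathbf x)$ or $I_0(\mathbf x)$ is empty, requirement (2.3) is void.

### 2.3 The Block Lipschitz Constant

Let $\nabla_{k,m}f$ consist of the $k$-th and $m$-th partial derivatives of $f$. Under [A+], for each $k\ne m$ there is a constant $L_{k,m}(f)$ such that

$$\|\nabla_{k,m}f(\mathbf x+\mathbf d)-\nabla_{k,m}f(\mathbf x)\|\le L_{k,m}(f)\|\mathbf d\|$$

for all $\mathbf x$ and all $\mathbf d$ with $I_1(\mathbf d)\subseteq\{k,m\}$. Any constants admissible in [2] are admissible here. The *block Lipschitz constant* is $L_2(f)=\max_{k\ne m}L_{k,m}(f)$. For $L\ge L_2(f)$ and $\|\mathbf d\|_0\le2$, the Cauchy–Schwarz inequality gives the usual descent estimate

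$$f(\mathbf x+\mathbf d)-f(\mathbf x)=\int_0^1\nabla f(\mathbf x+t\mathbf d)^T\mathbf d\,dt\le-\mathbf g^T\mathbf d+\frac L2\|\mathbf d\|^2.\tag{2.4}$$

## 3 From Simple-CW Optimality to $L$-Stationarity

### 3.1 The Pairing Lemma

Fix a BF point $\mathbf x$. By the definition of $p$,

$$g_\ell y_\ell\le q_\ell|y_\ell|\qquad\text{for all }\mathbf y\in B\text{ and all }\ell.\tag{3.1}$$

Write $\mathbf q=\boldsymbol\varepsilon\circ\mathbf g$ with $\boldsymbol\varepsilon\in\{-1,1\}^n$, taking $\boldsymbol\varepsilon=(1,\dots,1)^T$ in the nonnegative type-1 case. If $\mathbf u$ is a permutation of $|\mathbf y|$ for some $\mathbf y\in B$, then $\boldsymbol\varepsilon\circ\mathbf u\in B$ by [B]. For every such $\mathbf u$, taking $\mathbf z=\boldsymbol\varepsilon\circ\mathbf u$ in (2.1) gives

$$\mathbf q^T\mathbf u\le\mathbf g^T\mathbf x\qquad\text{provided that }|I_1(\mathbf x)\cup I_1(\mathbf u)|\le s.\tag{3.2}$$

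**Lemma 3.1 (pairing lemma).** *Let $\mathbf x$ be a BF point and let $L>0$. If*

$$q_m-q_k\le L|x_k|\qquad\text{for all }k\in I_1(\mathbf x),\ m\in I_0(\mathbf x),\tag{3.3}$$

*then $\mathbf x$ is $L$-stationary.*

*Proof.* Let $\mathbf y\in C_s\cap B$. Form disjoint pairs $(k,m)$ with $k\in I_1(\mathbf x)\setminus I_1(\mathbf y)$ and $m\in I_1(\mathbf y)\setminus I_1(\mathbf x)$ until one of these two sets is exhausted. Let $\mathbf u$ be $|\mathbf y|$ with the two entries of each pair interchanged.

If the first set is exhausted, then $I_1(\mathbf x)\subseteq I_1(\mathbf u)$. If the second is, then $I_1(\mathbf u)\subseteq I_1(\mathbf x)$. Both supports have at most $s$ elements, so (3.2) applies. Using (3.1)–(3.3) and summing over the pairs, we obtain

$$\begin{aligned}\mathbf g^T(\mathbf y-\mathbf x)&\le\mathbf q^T(|\mathbf y|-\mathbf u)=\sum_{(k,m)}(q_m-q_k)|y_m|\le L\sum_{(k,m)}|x_k||y_m|\\&\le\frac L2\sum_{(k,m)}(x_k^2+y_m^2)\le\frac L2\|\mathbf y-\mathbf x\|^2.\end{aligned}\tag{3.4}$$

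The last step holds because the pairs are disjoint and $y_k=x_m=0$ in each of them. This proves (2.2). $\square$

### 3.2 The Main Theorem

**Theorem 3.1 (simple-CW $\Rightarrow$ $L$-stationarity; [2, Theorem 6.1]).** *Assume [A+], and let $L>0$ satisfy $L\ge L_2(f)$. Then every simple-CW point $\mathbf x$ of (P) is $L$-stationary.*

*Proof.* We verify (3.3). Let $k\in I_1(\mathbf x)$ and $m\in I_0(\mathbf x)$, and let $i,j$ be as in Definition 2.3.

First, $q_i\le q_k$. If $|x_k|=|x_i|$, this holds by the choice of $i$. Otherwise $|x_k|>|x_i|$, and we let $\mathbf u$ be $|\mathbf x|$ with entries $i$ and $k$ interchanged. The claim then follows from (3.1) and (3.2), which give

$$0\le\mathbf q^T(|\mathbf x|-\mathbf u)=(q_k-q_i)(|x_k|-|x_i|).$$

Next, put $\mathbf d=-x_i\mathbf e_i+\varepsilon_j|x_i|\mathbf e_j$, so that $\mathbf x+\mathbf d$ is one of the points tested in (2.3). By (2.4) and (3.1),

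$$0\le f(\mathbf x+\mathbf d)-f(\mathbf x)\le g_ix_i-q_j|x_i|+Lx_i^2\le|x_i|\,\big(q_i-q_j+L|x_i|\big).$$

Since $x_i\ne0$ and $q_m\le q_j$, we conclude that

$$q_m-q_k\le q_j-q_i\le L|x_i|\le L|x_k|.$$

Lemma 3.1 completes the proof. $\square$

**Remark 3.1.** Closedness and convexity of $B$ served only to translate Definition 2.1 into (2.1). If (2.1) is taken as the definition, the theorem holds for every set with either of the two symmetries. Assumption [A+] served only to provide (2.4) for the single vector $\mathbf d$ above.

**Example 3.1.** The bound on $L$ cannot be lowered in general. Take $B=\mathbb R^2$, $s=1$ and $f(\mathbf x)=\frac12\|\mathbf x-(1,1)^T\|^2$, so that $L_2(f)=1$. The point $\mathbf x=\mathbf e_1$ is simple-CW, and $\mathbf x+\mathbf g/L=(1,1/L)^T$. Hence $\mathbf x$ is $L$-stationary exactly when $L\ge1$.

## 4 Consequences

Nothing in this section is needed for Theorem 3.1.

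### 4.1 The Full Hierarchy

Let $s<n$. For $k\in I_1(\mathbf x)$ and $m\in I_0(\mathbf x)$, complete $(I_1(\mathbf x)\setminus\{k\})\cup\{m\}$ to a set $T_{k,m}$ of size $s$ by adding the remaining indices of $I_0(\mathbf x)$ with the largest $q_\ell$. Following [2], a BF point $\mathbf x$ is *full-CW* if, for every such pair $(k,m)$,

$$f(\mathbf x)\le f(\mathbf y)\qquad\text{for all }\mathbf y\in B\text{ with }I_1(\mathbf y)\subseteq T_{k,m}.$$

It is *zero-CW* if this holds for the pair $(i,j)$ of Definition 2.3.

**Theorem 4.1 (hierarchy; [2]).** *Assume [A+] and $s<n$, and let $L>0$ satisfy $L\ge L_2(f)$. For feasible points of (P),*

$$\text{optimal}\Rightarrow\text{full-CW}\Rightarrow\text{zero-CW}\Rightarrow\text{simple-CW}\Rightarrow L\text{-stationary}\Rightarrow\text{BF}.$$

*The last implication holds for every $L>0$ and every $s$, without [A+].*

*Proof.* For $\mathbf z$ as in (2.1), the point $\mathbf y_t=\mathbf x+t(\mathbf z-\mathbf x)$ is feasible for all $t\in[0,1]$. If $\mathbf x$ is optimal, differentiating $f(\mathbf y_t)$ at $t=0$ gives (2.1). If $\mathbf x$ is $L$-stationary, we obtain (2.1) by substituting $\mathbf y_t$ into (2.2), dividing by $t$ and letting $t\downarrow0$.

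This proves the last implication. It also proves the first, since the vectors of $B$ supported in $T_{k,m}$ are feasible. The second is immediate. The third holds because the points tested in (2.3) lie in $B$ and are supported in $T_{i,j}$. The fourth is Theorem 3.1. $\square$

### 4.2 Characterization of $L$-Stationarity

**Corollary 4.1 ([2, Theorems 5.4 and 5.5]).** *Let $\mathbf x\in C_s\cap B$ and $L>0$.*

*(a) The point $\mathbf x$ is $L$-stationary if and only if it is BF and $p(Lx_k+g_k)\ge p(g_m)$ for all $k\in I_1(\mathbf x)$ and $m\in I_0(\mathbf x)$.*

*(b) If $\|\mathbf x\|_0<s$, then $\mathbf x$ is $L$-stationary if and only if it is BF.*

*Proof.* Since $L$-stationary points are BF, we may assume that $\mathbf x$ is BF.

(a) Taking $\mathbf u=|\mathbf x|$ in (3.2) and comparing with (3.1) shows that $g_kx_k=q_k|x_k|$ for all $k$. Hence $p(Lx_k+g_k)=L|x_k|+q_k$, and the stated inequalities coincide with (3.3). They are sufficient by Lemma 3.1. Conversely, (2.2) applied to the feasible point $\mathbf y=\mathbf x-x_k\mathbf e_k+\varepsilon_m|x_k|\mathbf e_m$ gives $(q_m-q_k)|x_k|\le Lx_k^2$, which is (3.3).

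(b) Let $k\in I_1(\mathbf x)$ and $m\in I_0(\mathbf x)$, and let $\mathbf u$ be $|\mathbf x|$ with entries $k$ and $m$ interchanged. The union of the two supports has $\|\mathbf x\|_0+1\le s$ elements, so (3.1) and (3.2) give $(q_k-q_m)|x_k|\ge0$. Thus (3.3) holds, and Lemma 3.1 applies. $\square$

### 4.3 Sparse Projections

For completeness, we show that pairing also locates a sparse projection. Here it is just the rearrangement argument of [3, 6], and we claim no novelty.

**Theorem 4.2 ([2, Theorem 4.4]).** *Suppose that $C_s\cap B\neq\emptyset$. Let $\mathbf a\in\mathbb R^n$, and let $T$ index $s$ largest components of $p(\mathbf a)$. Then some element of $P_{C_s\cap B}(\mathbf a)$ is supported in $T$.*

*Proof.* Since $C_s\cap B$ is closed, there exists $\mathbf y\in P_{C_s\cap B}(\mathbf a)$. As $\|\mathbf y\|_0\le|T|$, we can pair each $m\in I_1(\mathbf y)\setminus T$ with a distinct $k\in T\setminus I_1(\mathbf y)$. Let $\mathbf u$ be $|\mathbf y|$ with the entries of each pair interchanged. Define $\boldsymbol\varepsilon$ as in Section 3.1 with $\mathbf a$ in place of $\mathbf g$.

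The vector $\mathbf z=\boldsymbol\varepsilon\circ\mathbf u$ lies in $B$, is supported in $T$, and satisfies

$$\|\mathbf z\|=\|\mathbf y\|,\qquad \mathbf a^T\mathbf z=p(\mathbf a)^T\mathbf u\ge p(\mathbf a)^T|\mathbf y|\ge\mathbf a^T\mathbf y.$$

Hence $\|\mathbf z-\mathbf a\|\le\|\mathbf y-\mathbf a\|$, so $\mathbf z\in P_{C_s\cap B}(\mathbf a)$. $\square$
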